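# PRINCIPAL COMPONENTS IN APPROXIMATE FACTOR MODELS: IS EIGENVECTOR PERTURBATION THEORY NEEDED?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Heaton, C. and V. Solo (2006) give rates of convergence for principal component estimates of a factor model whose largest disturbance eigenvalue may grow almost as fast as the number of variables. This paper gives a short proof of their main theorem. One variance calculation and Weyl's inequality yield the results for eigenvalues, loadings and regression coefficients. The results for factors, forecasts and signs follow by multiplying the sample eigenvalue equation by three different quantities. Neither population principal components nor an eigenvector perturbation theorem is used. The argument also shows that the eigenvalue and forecast results need no identification condition, and it improves the rate for the regression coefficients.

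## 1. Introduction

The subject of this paper is the model

$$x_t=Bf_t+n_t, \tag{1}$$

$$y_t=\beta'f_t+v_t, \tag{2}$$

in which the $N\times1$ vector $x_t$ and the scalar $y_t$ are observed for $t=1,\dots,T$. The $k\times1$ factor vector $f_t$ and the disturbances $n_t$ and $v_t$ are unobserved, and $B$ and $\beta$ are non-random. In the approximate factor model of Chamberlain, G. and M. Rothschild (1983), the eigenvalues of $\Psi=E(n_tn_t')$ are bounded. Theorem 4 of Heaton, C. and V. Solo (2006) lets them be of order $N^{1-\alpha}$ and shows how the accuracy of principal components depends on $\alpha$. Their argument passes from sample principal components to population principal components, and from these to the factors, in an appendix with sixteen lemmas.

Two other methods of proof are established for weakly correlated disturbances. The first, used by Bai, J. and S. Ng (2002) and Bai, J. (2003), expands the eigenvalue equation of a $T\times T$ matrix. It has been considerably simplified by Bai, J. and S. Ng (2020, 2023). The second works with the $N\times N$ sample covariance matrix, as in Stock, J. H. and M. W. Watson (2002), Forni, M., D. Giannone, M. Lippi and L. Reichlin (2009) and Doz, C., D. Giannone and L. Reichlin (2011). Its most direct form, presented by Barigozzi, M. (2026), compares that matrix with $BB'$ by means of Weyl's inequality and the eigenvector perturbation theorem of Davis, C. and W. M. Kahan (1970).

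Our aim is to shorten the second method by removing the comparison of eigenvectors. The principal components are weighted sums of the variables. All we need to know about the weights is that their norm is of order $N^{-1/2}$ and that they satisfy their defining equations. Section 2 states the results and identifies what is borrowed from earlier work. Section 3 concludes, and the Appendix contains the complete proof.

## 2. Theory

We first set out the assumptions and state the theorem. We then examine its identification condition and compare the proof with its predecessors.

### 2.1 Notation and Assumptions

Let $X$ be the $T\times N$ matrix with rows $x_t'$, and let $y=(y_1,\dots,y_T)'$. Let $\hat\Lambda=\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_k)$ hold the $k$ largest eigenvalues of $X'X/T$ in decreasing order, and let the columns of $\hat Q$ be corresponding orthonormal eigenvectors. The weights, principal components and regression coefficients are

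$$W=\hat\Lambda^{-1/2}\hat Q',\qquad \hat s_t=Wx_t,\qquad \hat S_1=XW',\qquad \hat\beta_S=\tfrac1T\hat S_1'y .$$

The same $W$ is applied to dates outside the sample. It may be defined arbitrarily when $\hat\lambda_k=0$, an event whose probability will be seen to tend to zero.

Let $D=\operatorname{diag}(d_1,\dots,d_k)$ hold the $k$ largest eigenvalues of $BB'$ in decreasing order. A sign matrix is a diagonal matrix with diagonal entries $\pm1$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and orders of magnitude refer to this norm. The number $k$ is fixed, while $N,T\to\infty$ at arbitrary relative rates. Put

$$\varepsilon=\max(T^{-1/2},N^{-\alpha}),\qquad \delta=\max(T^{-1/2},N^{-\alpha/2}),$$

so that $\varepsilon\le\delta$. No constant below depends on $N$, $T$ or $t$.

**Assumptions**

1. $Nd_L\le d_j\le Nd_U$ for $j=1,\dots,k$, where $0<d_L\le d_U<\infty$.
2. $\operatorname{tr}\Psi=O(N)$.
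3. $\sigma^2=\|\Psi\|=O(N^{1-\alpha})$, where $0<\alpha\le1$.
4. The vector $z_t=(n_t',f_t',v_t)'$ has mean zero.
5. For every $t$, $E(f_tf_t')=I_k$, $E(n_tn_t')=\Psi$, $E(v_t^2)=\sigma_v^2<\infty$, $E(f_tn_t')=0$ and $E(f_tv_t)=0$.
6. There is a $K<\infty$ such that $\sum_{j\ge0}|\operatorname{cov}(z_{at}z_{bt},\,z_{a,t-j}z_{b,t-j})|\le K$ for all $a$, $b$ and $t$.
7. $\|\beta\|=O(1)$.
8. (Identification) $B'B=D$, and there is an $\eta>0$ such that $d_j-d_{j+1}\ge\eta N$ for $j<k$.

Assumptions 1 to 7 follow the numbering of Heaton and Solo, with their finiteness conditions read as uniform bounds. Their Assumption 6 is printed as a sum up to lag $N$, with $N$ arbitrarily large. We read it as a bound on the sum over all lags, and we need only the diagonal elements of their covariance matrices. Assumption 8 spells out their requirement of distinct eigenvalues and their normalisation of $B$. It holds automatically when $k=1$ and is discussed in Section 2.3.

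### 2.2 The Consistency Theorem

**Theorem 1** (Heaton, C. and V. Solo (2006), Theorem 4)

Under Assumptions 1 to 8 there is a random sign matrix $L$ such that

(a) $\frac1N\hat\lambda_j=\frac1Nd_j+O_p(\varepsilon)$ for $j=1,\dots,k$;

(b) $\frac1TX'\hat S_1=BL+O_p(\delta)$, row by row;

(c) $\hat s_t=Lf_t+O_p(\delta)$;

(d) $\hat\beta_S=L\beta+O_p(\delta)$;

(e) $\hat\beta_S'\hat s_{T+h}=\beta'f_{T+h}+O_p(\delta)$.

The proof is in the Appendix.

In (c), $t$ is any non-random date, inside or outside the sample. In (b), the error in a row naturally depends on the scale of the corresponding variable. The precise statement is that the error in row $i$ is $\omega_iO_p(\delta)$, where $\omega_i=(1+Ex_{it}^2)^{1/2}$ and the constants do not depend on $i$.

The proof also gives two faster rates.

**Corollary to Theorem 1**

(a) $N^{-1/2}\left\|\frac1TX'\hat S_1-BL\right\|=O_p(\varepsilon)$.

(b) If $E(n_tv_t)=0$, which is a standing assumption of Heaton and Solo, then $\hat\beta_S=L\beta+O_p(\varepsilon)$.

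### 2.3 The Role of Identification

In place of Assumption 8, the list printed by Heaton and Solo has only $d_1>\dots>d_k$. Their proof, however, uses both parts of it. The proof of their Lemma 16 writes $B$ as $UD^{1/2}$ with $U'U=I_k$. They then apply that lemma with $\max_{i\ne j}d_j/|d_i-d_j|$ treated as bounded, which under Assumption 1 is the gap condition.

Neither part can be omitted. For orthogonal $O$, replacing $(B,f_t,\beta)$ by $(BO,O'f_t,O'\beta)$ leaves the data unchanged, so factors cannot be recovered up to sign without a normalisation. An example at the end of the Appendix shows that Theorem 1(c) can fail if the eigenvalues are merely distinct. The next result says what remains true when Assumption 8 is dropped altogether.

**Theorem 2**

Let Assumptions 1 to 7 hold, with ties among the $d_j$ permitted, and put $H=WB$. Then $H'H=I_k+O_p(\varepsilon)$. Parts (a) and (e) of Theorem 1 hold as stated. Parts (b), (c) and (d) hold with $BH'$, $Hf_t$ and $H\beta$ in place of $BL$, $Lf_t$ and $L\beta$.

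The Appendix proves this first. Theorem 1 then requires only that $H=L+O_p(\varepsilon)$.

### 2.4 Comparison with Earlier Proofs

Several ingredients are borrowed. Bounding $X'X/T-BB'$ through the variances of its entries and applying Weyl's inequality follows Forni et al. (2009), Doz et al. (2011) and Barigozzi (2026). The matrix $H'$ is the rotation $H_{NT,4}$ of Bai and Ng (2020), who also record the decomposition $\hat s_t=Hf_t+Wn_t$. Fan, J. and Y. Liao (2022) exploit that decomposition for weights chosen independently of the data.

Multiplying an eigenvalue equation by selected matrices is standard in this literature. So is our last step, that a nearly orthogonal matrix which nearly commutes with $D$ is nearly a sign matrix. Arguments of this kind appear in Stock and Watson (2002), in Doz et al. (2011) and in Lemma 14 of Heaton and Solo, and a related commutation identity underlies the Davis–Kahan theorem.

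The simplification comes from two choices. First, loadings and regression coefficients are treated as one problem, which is solved before anything is known about the estimated factors. A coefficient vector $\gamma$ is compared with $H\gamma$, rather than the customary $(H')^{-1}\gamma$, and the error is then a single term controlled by $\|W\|$. Second, the term $Wn_t$, in which the weights depend on the disturbances, is bounded directly from the eigenvalue equation.

These choices remove the intermediate results of the other methods.

- The Davis–Kahan method can be adapted to $\alpha<1$, and would begin with our Lemma and Weyl's inequality. It must then invoke the perturbation theorem, convert bounds for unit eigenvectors into bounds for rescaled ones, and supply a further argument for individual loadings. Here all that remains after Weyl's inequality is read from two identities, (A2) and (A3), with no further theorem cited.
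- Bai and Ng (2020) reach individual factors and loadings through an average error bound, the limit of the cross moments of estimated and true factors, the equivalence of several rotation matrices, and further bounds on cross products. None of these is needed here, and $H$ is never inverted. Their longer argument also delivers limiting distributions, which ours does not.

## 3. Discussion and Conclusions

For the theorem of Heaton and Solo, the question in the title has a negative answer. The only result on matrix perturbation that we cite is Weyl's inequality, and the only probabilistic tool is the bounding of a random quantity by its second moment.

The proof also shows why there are two rates. Cross-correlation of the disturbances perturbs the covariance matrix by a relative amount $\sigma^2/N=O(N^{-\alpha})$. This governs the eigenvalues, the matrix $H$ and, when $n_t$ and $v_t$ are uncorrelated, the regression coefficients. A factor estimate at a single date contains in addition the average $B'n_t/N$, whose root mean square is $O(N^{-\alpha/2})$, and the forecast inherits this term.

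For applied work, Theorem 2 separates two concerns. Leading eigenvalues that lie close together make the individual components hard to interpret, but they leave the bound on the forecast error unchanged.

## Appendix – Proofs

To treat loadings and regression coefficients together, let $g_t$ stand for either $y_t$ or $x_{it}/\omega_i$, and let $g=(g_1,\dots,g_T)'$. In both cases

$$g_t=\gamma'f_t+e_t,$$

where $e_t$ is $v_t$ or $n_{it}/\omega_i$, the quantities $\|\gamma\|$ and $Ee_t^2$ are bounded, and $E(f_te_t)=0$. Define

$$R=\tfrac1TX'X-BB',\qquad r=\tfrac1TX'g-B\gamma .$$

Weyl's inequality states that the $j$th largest eigenvalues of two symmetric matrices differ by at most the norm of their difference. It is immediate from the min–max formula for eigenvalues; see Horn, R. A. and C. R. Johnson (2013), Chapter 4.

**Lemma:** Under Assumptions 1 to 7, $R=O_p(N\varepsilon)$ and $r=O_p(N^{1/2}\delta)$.

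**Proof of the Lemma:** Put

$$\zeta_t=(f_t',\,N^{-1/2}n_t',\,e_t)',\qquad \Delta=\frac1T\sum_{t=1}^T\left(\zeta_t\zeta_t'-E\zeta_t\zeta_t'\right).$$

Entry $a$ of $\zeta_t$ is a constant $c_a$ times an entry of $z_t$, and $\sum_ac_a^2\le k+2$. Assumption 6 gives $E\Delta_{ab}^2\le2Kc_a^2c_b^2/T$. Hence

$$E\|\Delta\|^2\le\sum_{a,b}E\Delta_{ab}^2\le\frac{2K(k+2)^2}{T},$$

and $\Delta=O_p(T^{-1/2})$. Now $x_t=G\zeta_t$ and $g_t=p'\zeta_t$, where $G=(B,\,N^{1/2}I_N,\,0)=O(N^{1/2})$ and $p=(\gamma',0,1)'=O(1)$. By Assumption 5,

$$R=G\Delta G'+\Psi,\qquad r=G\Delta p+\frac1T\sum_{t=1}^TE(n_te_t). \tag{A1}$$

Finally, $\|\Psi\|=O(N^{1-\alpha})$, and for every unit vector $u$ the Cauchy–Schwarz inequality gives $|E(u'n_te_t)|\le\sigma(Ee_t^2)^{1/2}=O(N^{(1-\alpha)/2})$. #

**Proof of Theorem 2:**

*Eigenvalues.* By Weyl's inequality, $|\hat\lambda_j-d_j|\le\|R\|=O_p(N\varepsilon)$, which is (a). In particular $\hat\lambda_k\ge Nd_L/2$ with probability tending to one. Thus

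$$\hat\Lambda^{-1}=O_p(N^{-1}),\qquad W=O_p(N^{-1/2}),\qquad H=WB=O_p(1).$$

*Loadings and regression coefficients.* By the definition of $r$,

$$\tfrac1T\hat S_1'g=H\gamma+Wr, \tag{A2}$$

and $Wr=O_p(\delta)$. The two choices of $g$ give (b) and (d).

*Factors and forecasts.* The eigenvalue equation $\hat\Lambda W=W(X'X/T)$ reads

$$\hat\Lambda W=HB'+WR. \tag{A3}$$

Multiply it on the right by $n_t$, by $W'$ and by $B$. Since $Wn_t=\hat s_t-Hf_t$ and $WW'=\hat\Lambda^{-1}$, we obtain

$$\hat\Lambda(\hat s_t-Hf_t)=HB'n_t+WRn_t=O_p(N\delta), \tag{A4}$$

$$I_k-HH'=WRW'=O_p(\varepsilon), \tag{A5}$$

$$\hat\Lambda H-HB'B=WRB=O_p(N\varepsilon). \tag{A6}$$

Each order is found by multiplying norms, so no independence is needed. For (A4) we also use the bounds, valid at every date $t$,

$$E\|B'n_t\|^2=\operatorname{tr}(B'\Psi B)\le kd_1\sigma^2=O(N^{2-\alpha}),\qquad E\|n_t\|^2=\operatorname{tr}\Psi=O(N).$$

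Multiplying (A4) by $\hat\Lambda^{-1}$ gives (c). Because $H$ is square, $H'H$ and $HH'$ have the same eigenvalues, so (A5) gives $H'H=I_k+O_p(\varepsilon)$. Since $\beta=O(1)$ and $f_{T+h}=O_p(1)$, parts (c) and (d) now yield

$$\hat\beta_S'\hat s_{T+h}=\beta'H'Hf_{T+h}+O_p(\delta)=\beta'f_{T+h}+O_p(\delta),$$

which is (e). #

**Proof of Theorem 1:** Since $B'B=D$ and $\hat\Lambda=D+O_p(N\varepsilon)$, equation (A6) gives

$$(d_i-d_j)H_{ij}=O_p(N\varepsilon).$$

By the gap condition, $H_{ij}=O_p(\varepsilon)$ for $i\ne j$. The diagonal of (A5) then gives $H_{jj}^2=1+O_p(\varepsilon)$. Set $L_{jj}=1$ if $H_{jj}\ge0$ and $L_{jj}=-1$ otherwise. Then $|H_{jj}-L_{jj}|\le|H_{jj}^2-1|$, so $H=L+O_p(\varepsilon)$. As $\gamma=O(1)$, $f_t=O_p(1)$ and $\varepsilon\le\delta$, we may replace $H$ by $L$ in Theorem 2. #

**Proof of the Corollary:** The transpose of (A3) is $\frac1TX'\hat S_1=BH'+RW'$. Both $B(H-L)'$ and $RW'$ are $O_p(N^{1/2}\varepsilon)$, which proves (a). For (b), take $g=y$. Then (A1) gives $r=O_p(N^{1/2}T^{-1/2})$, and (A2) gives $\hat\beta_S=H\beta+O_p(T^{-1/2})=L\beta+O_p(\varepsilon)$. #

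**Example (distinct eigenvalues are not sufficient):** This example supports Section 2.3 and is not used in the proofs. Let $k=2$ and $N=2m$, and let $z_t$ be Gaussian and independent over time, with $f_t$, $n_t$ and $v_t$ mutually independent. Divide $x_t$ into $m$ pairs whose disturbances are independent across pairs. Give each pair the loading matrix and disturbance covariance

$$A=\begin{pmatrix}\sqrt{1+1/m}&0\\0&1\end{pmatrix},\qquad \Psi_0=\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$

For any fixed $\beta$, Assumptions 1 to 7 hold with $\alpha=1$, and $B'B=\operatorname{diag}(m+1,m)$ has distinct diagonal entries. On vectors consisting of one pair repeated $m$ times, $E(x_tx_t')$ acts as

$$mA^2+\Psi_0=\begin{pmatrix}m+2&1\\1&m+2\end{pmatrix}.$$

On the orthogonal complement it acts as $\Psi$, whose norm is less than 3. Its largest eigenvalue is therefore $m+3$, which is simple and has a constant eigenvector.

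For fixed $m$ and $t$, the law of large numbers shows that $|\hat s_{1t}|$ converges in probability to $|\sum_ix_{it}|/\sqrt{2m(m+3)}$ as $T\to\infty$. As $m\to\infty$, this limit converges in mean square to $|f_{1t}+f_{2t}|/\sqrt2$. Hence, if $T$ grows sufficiently fast with $N$, then $|\hat s_{1t}|$ converges in probability to $|f_{1t}+f_{2t}|/\sqrt2$, whereas Theorem 1(c) would require the limit $|f_{1t}|$. #
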